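# The Deletion Capacity of Nonconvex-Nonconcave Minimax Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the deletion capacity of $(\epsilon,\delta)$-certified unlearning for smooth nonconvex-nonconcave minimax models. Consider $n$ training samples, primal and dual dimensions $d_1,d_2$, and a memory of $M$ bits, at least about the size of a Hessian. At any sufficiently small constant level of the population first-order primal-dual risk, the capacity is
$$\Theta\Big(n\cdot\min\Big\{1,\ \frac{\log M}{\min\{d_1,d_2\}}\Big\}\Big).$$
An exact unlearning algorithm attains this value without reading the retained data. No choice of learning and unlearning algorithms does better, even if the unlearner may evaluate the retained losses at exponentially many points. For $d_1=d_2=d$, the capacity $n/d^{1/4}$ known for convex-concave losses therefore requires $\exp(\Omega(d^{3/4}))$ bits once convexity is dropped. Nonconvex minimization, in contrast, has capacity $\Theta(n)$ with $O(d\log n)$ bits. Unlearning a minimax model can thus be exponentially more expensive than unlearning a single-variable model. For equal dimensions we also obtain the dependence on the risk level up to a logarithmic factor.

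## 1 Introduction

Certified unlearning asks that a model updated after a deletion request be statistically indistinguishable from a model trained without the deleted samples. Sekhari et al. (2021) proposed to judge a method by its *deletion capacity*, the number of samples it can forget while keeping the population risk small. For convex standard statistical learning (STL) models in dimension $d$, they reached a capacity of order $n/d^{1/4}$ by storing one Hessian.

Liu, Lou, Qin and Ren (2023) brought this theory to minimax models. Using total Hessians, they obtained the same capacity for convex-concave losses, with $d=\max\{d_1,d_2\}$. They gave no impossibility result, and they left the nonconvex-nonconcave setting to future work. That setting contains the applications that motivate minimax unlearning, such as generative adversarial networks and adversarial training. Their results raise the question of whether a second player is ever an obstacle to forgetting.

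We show that it is, and we measure the obstacle up to constant factors. Write $d_{\min}$ and $d_{\max}$ for the smaller and the larger of $d_1,d_2$. Table 1 compares the results.

**Table 1.** *Deletion capacity at constant risk and constant $\epsilon$. Nonconvex rows use the first-order risk of Section 3. The last row assumes $M\gtrsim(d_{\max}\log n)^2$.*

| Model | Loss | Reference | Memory | Deletion capacity |
|---|---|---|---|---|
| STL | convex | Sekhari et al. (2021) | $O(d^2)$ numbers | $\widetilde\Omega(n/d^{1/4})$ |
| Minimax | convex-concave | Liu et al. (2023) | $O(d_{\max}^2)$ numbers | $\widetilde\Omega(n/d_{\max}^{1/4})$ |
| STL | nonconvex | Theorem 1 | $O(d\log n)$ bits | $\Theta(n)$ |
| Minimax | nonconvex-nonconcave | Theorem 4 | $M$ bits | $\Theta(n\min\{1,\log M/d_{\min}\})$ |

The contributions are the following.

- *Lower bound.* Forgetting $m$ samples at risk $\gamma$ requires either $\exp(\Omega(d_{\min}\min\{1,m/(\gamma n)\}))$ bits of memory or $\exp(\Omega(d_{\min}))$ evaluations of the training losses (Theorem 3). The learner is arbitrary and computationally unbounded.
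- *Matching algorithm.* We give an exact unlearning algorithm whose capacity depends only on the smaller player (Theorem 1).
- *Deletion capacity.* The two bounds determine the capacity at constant risk and separate minimax models from STL models exponentially (Theorem 4(a)).
- *Dependence on the risk.* For $d_1=d_2=d$, a second algorithm shows that the capacity is $\gamma n\log M/d$ up to a factor $\log(1/\gamma)$ (Theorems 2 and 4(b)).

## 2 Related work

**Deletion capacity.** Huang and Canonne (2023) give tight bounds for unlearning through differential privacy, where no side information is used. Allouah et al. (2024) obtain dimension-free capacities when the unlearner can optimize over the retained data. Regehr, Kamath and Lowy (2026) nearly determine the optimal risk for smooth strongly convex minimization with unrestricted storage. These works concern single-variable models.

**Memory for unlearning.** Ghazi et al. (2023) and Cherapanamjeri et al. (2025) study the space needed to unlearn for hypothesis classes. Radić, Singhal and Sanyal (2026) bound the information that a given learner must keep when the retained data are unavailable. Our lower bound ranges over all accurate learners, permits approximate certification, and allows queries to the retained data. On the algorithmic side, we use the familiar ideas of training on subsets (Bourtoule et al., 2021), subsampling and rejection sampling (Ullah et al., 2021), and the exponential mechanism (McSherry and Talwar, 2007).

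**Hardness of minimax optimization.** Daskalakis, Skoulakis and Zampetakis (2021) proved hardness under coupled constraints. For product domains, Bernasconi and Castiglioni (2026) proved PPAD-hardness. Bernasconi, Castiglioni, Celli and Hollender (2026) then proved a query bound of $2^{d^{\Omega(1)}}$ at inverse-polynomial accuracy. Such results do not constrain a learner with unlimited computation.

Our Lemma 5 adapts the central gadget of the last two papers, which consists of copies of a variational inequality with a grid of quadratic penalties. We need it to lose only constant factors in dimension and accuracy, and achieve this by applying it to just two scalar coordinates. Encoding a path in a vector field is due to Hirsch, Papadimitriou and Vavasis (1989), and Rubinstein (2016) gave a Euclidean version.

## 3 Preliminaries and Baseline Solutions

### 3.1 Minimax Learning

Norms are Euclidean or operator norms, logarithms are natural, and $\Pi$ denotes projection. The letters $c,C$ denote positive absolute constants that may change between statements.

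**Assumption 1.** The domains $\mathcal W\subset\mathbb R^{d_1}$ and $\mathcal V\subset\mathbb R^{d_2}$, with $d_1,d_2\ge1$, are nonempty closed convex subsets of the unit balls. On $\mathcal X=\mathcal W\times\mathcal V$, each loss satisfies $|f|\le1$ and $\|\nabla f\|\le1$, and $\nabla f$ is $1$-Lipschitz.

Let $\mathcal F$ be the class of all such losses. As usual in stochastic optimization, we identify a sample with its loss. A dataset is a sequence $S=(f_1,\dots,f_n)$ in $\mathcal F$. A distribution $\mathcal D$ on $\mathcal F$ has population loss $F=\mathbb E_{f\sim\mathcal D}f$. STL is the case $\mathcal V=\{0\}\subset\mathbb R$.

**Definition 1 (First-Order Primal-Dual Gap).** For $\theta=(w,v)\in\mathcal X$, let
$$\triangle_F(\theta)=\max_{w'\in\mathcal W}\langle\nabla_wF(\theta),w-w'\rangle+\max_{v'\in\mathcal V}\langle\nabla_vF(\theta),v'-v\rangle .$$

This is the standard stationarity measure for constrained minimax problems. It vanishes at some point by Brouwer's theorem. The duality gap $\max_{v'}F(w,v')-\min_{w'}F(w',v)$ used by Liu et al. can be large everywhere when $F$ is not convex-concave. When $F$ is convex-concave, the duality gap lies between $\triangle_F^2/16$ and $\triangle_F$, so the two criteria agree at constant accuracy.

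### 3.2 Certified Unlearning with Bounded Memory

**Definition 2 (Scheme).** An $(M,Q)$-scheme is a pair of randomized algorithms.

- The learner $A$ reads a dataset $S$ and outputs a string $A(S)\in\{0,1\}^M$. This string holds everything that is stored, including any model.
- The unlearner $\bar A$ receives $A(S)$ and a request $U$, given by the positions and full descriptions of the deleted samples. It makes at most $Q$ adaptive queries and outputs a point of $\mathcal X$. A query at $\theta$ returns the value and all existing derivatives at $\theta$ of every loss in $S$.

Both algorithms know the problem parameters and have unlimited computation.

**Definition 3 (Certified Unlearning; Sekhari et al., 2021).** A scheme is $(\epsilon,\delta)$-certified for $m$ deletions if the following holds for all $S\in\mathcal F^n$ and $|U|\le m$. The outputs $\theta^u=\bar A(U,A(S))$ and $\theta^r=\bar A(\emptyset,A(S\setminus U))$ satisfy
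$$\Pr[\theta^u\in O]\le e^\epsilon\Pr[\theta^r\in O]+\delta,\qquad \Pr[\theta^r\in O]\le e^\epsilon\Pr[\theta^u\in O]+\delta$$
for every measurable $O$. The scheme is *exact* if $\epsilon=\delta=0$.

**Definition 4 (Risk and Deletion Capacity).** A scheme has *risk at most $\gamma$* for $m$ deletions if
$$\mathbb E\,\triangle_F\big(\bar A(U,A(S))\big)\le\gamma$$
for every $\mathcal D$, with $S\sim\mathcal D^n$, and every rule $U=U(S)$ with $|U|\le m$. The *deletion capacity* $m^\star$ is the largest $m\le n$ such that every pair of domains admits an $(M,Q)$-scheme that is $(\epsilon,\delta)$-certified and has risk at most $\gamma$ for $m$ deletions.

### 3.3 Baseline Solutions

Definition 2 covers the usual approaches, with stored numbers kept to finite precision. A learner that is differentially private for groups of size $m$ stores only its model and has $Q=0$. The Newton updates of Liu et al. store $O(d_{\max}^2)$ numbers and also have $Q=0$. Fine-tuning or retraining with derivatives of any order uses one query per full-batch iteration. Our lower bound applies to all of these and to their combinations.

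## 4 Certified Minimax Unlearning

This section presents the algorithms. Their proofs are in Appendix B.

### 4.1 Intuition

Suppose that $k$ samples suffice to learn. A random $k$-tuple avoids a request of size $m$ with probability about $e^{-km/n}$. If we store about $e^{km/n}$ models trained on random tuples, one of them is likely never to have seen the deleted data. It remains to learn from $k=O_\gamma(d_{\min})$ samples, whereas uniform convergence gives only $O_\gamma(d_{\max})$.

Assume $d_2\le d_1$; otherwise exchange the players and negate the losses. We run descent in $w$ forward in time and ascent in $v$ *backward* in time. Read forward, both motions decrease the loss, so some step must be short. The whole trajectory is determined by its dual components, and hence only $d_2$ enters the generalization analysis. This is a discrete analogue of the deformation argument behind the saddle point theorem of Rabinowitz (1986).

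### 4.2 Proposed Algorithms

**Base learner.** Fix $\rho\in(0,1/2]$, and set $H=\lceil\rho^{-2}\rceil$ and $k=12d_{\min}H^4$. Fix $w_0\in\mathcal W$, $v_H\in\mathcal V$, and a $\rho$-net $\mathcal N\subset\mathcal X$ of size at most $(4/\rho)^{d_1+d_2}$.

Split $k$ samples into $H$ equal batches with mean losses $F_0,\dots,F_{H-1}$. Take the lexicographically first solution $\theta_t=(w_t,v_t)$ of
$$w_{t+1}=\Pi_{\mathcal W}\big(w_t-\nabla_wF_t(\theta_t)\big),\qquad v_t=\Pi_{\mathcal V}\big(v_{t+1}+\nabla_vF_t(\theta_t)\big),\qquad 0\le t<H. \tag{1}$$
Choose $t<H$ minimizing $\|\theta_{t+1}-\theta_t\|$, and output the point of $\mathcal N$ nearest to $\theta_t$.

**Algorithm 1 (Learning).** Set $J=\lceil e^{4km/n}\log(1/\rho)\rceil$.

1. Draw $J$ independent uniform $k$-tuples of distinct positions of $S$.
2. Run the base learner on each tuple.
3. Store $|S|$, the tuples and the $J$ models.

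**Algorithm 2 (Unlearning).** Fix a default point $\theta_\circ\in\mathcal X$.

1. Compute $s=\binom{|S|-|U|}{k}\big/\binom{|S|}{k}$.
2. If some stored tuple avoids $U$, then with probability $(1-\rho)/(1-(1-s)^J)$ output the model of the first such tuple.
3. In all other cases output $\theta_\circ$.

### 4.3 Analysis

**Lemma 1 (Generalization of the Base Learner).** *System (1) always has a solution. On $k$ independent samples from any $\mathcal D$, the output $\theta$ of the base learner satisfies*
$$\Pr[\triangle_F(\theta)>61\rho]\le e^{-k/(4H^2)}.$$

**Theorem 1 (Exact Minimax Unlearning).** *Let $\gamma\in(0,1]$, $\rho=\gamma/67$, $n\ge2k$ and $m\le n/(32H^2)$. Algorithms 1 and 2 form an exact scheme for $m$ deletions with risk at most $\gamma$, with $Q=0$, and with*
$$M\le C_\gamma\,d_{\max}\log n\cdot\exp\Big(\frac{C\,d_{\min}\,m}{\gamma^{8}\,n}\Big),$$
*where $C_\gamma$ depends only on $\gamma$.*

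For STL we have $d_{\min}=1$. Hence $O_\gamma(d_1\log n)$ bits support $\Omega_\gamma(n)$ deletions without any convexity.

### 4.4 Improved Dependence on the Risk

When the two dimensions are comparable, it is better to store samples from an exponential mechanism together with their gradient sums. The unlearner then corrects their distribution by rejection sampling.

**Theorem 2 (Unlearning by Rejection Sampling).** *Let $\gamma,\delta\in(0,1/2]$, $n\ge Cd_{\max}\gamma^{-2}\log(1/\gamma)$ and $m\le\gamma n/C$. There is a $(0,\delta)$-certified scheme for $m$ deletions with risk at most $\gamma$, with $Q=0$, and with*
$$M\le C\,d_{\max}\log n\,\log\frac1{\gamma\delta}\cdot\exp\Big(\frac{C\,d_{\max}\log(1/\gamma)\,m}{\gamma n}\Big).$$

## 5 Lower Bound and Deletion Capacity

The proofs for this section are in Appendix C.

### 5.1 Intuition

We build a loss whose equilibria identify the end of an exponentially long path. Each of $k=\Theta(d_{\min})$ users holds a copy in which a small random fraction of the links is erased. Many links are erased by all users, so no learner can tell which fragment of the path comes last. An accurate learner must therefore stop at a link that unusually many users have erased.

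That link carries evidence about who was in the training set. After a set $L$ of users leaves, the output must move to a link that is erased unusually often outside $L$ but at the ordinary rate inside $L$. One link serves only an $e^{-\Omega(|L|)}$ fraction of requests. Such links are also too rare to find by search, so exponentially many must be stored.

This use of overfitting is related to lower bounds for private selection (Bafna and Ullman, 2017). We handle the memory by solving many requests from one stored string, following the multi-instance method for algorithms with advice (see Chung et al., 2020).

### 5.2 Two Ingredients

Take vertices $0,1,\dots,N$. A *link set* $E$ is a set of pairs $(i,j)$ with $j\ne0$, in which no two pairs share a first entry and no two share a second entry. A permutation $\pi$ of the vertices with $\pi(0)=0$ defines the path
$$E_\pi=\{(\pi(i-1),\pi(i)):1\le i\le N\}.$$

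**Lemma 2 (Hard Losses).** *There are absolute constants $q\in\mathbb N$ and $\gamma_2\in(0,1)$ with the following property. For every integer $p\ge1$ with $q(2p+2)\le d_{\min}$, there are domains, an integer $N\ge2^p-1$, and losses $f_E\in\mathcal F$ indexed by link sets, such that:*

*(a) Every $\theta\in\mathcal X$ determines a set $\mathrm{Ver}(\theta)$ of at most $q$ vertices. For every $\pi$, if $\triangle_{f_{E_\pi}}(\theta)\le\gamma_2$ then $\pi(N)\in\mathrm{Ver}(\theta)$.*

*(b) For every $\pi$ and $\theta$ there is a set $\mathrm{Lk}_\pi(\theta)\subseteq E_\pi$ of at most $q$ links. For $E\subseteq E_\pi$, the restriction of $f_E$ to a neighborhood of $\theta$ depends only on $E\cap\mathrm{Lk}_\pi(\theta)$.*

*The losses are infinitely differentiable and have $1$-Lipschitz Hessians on $\mathcal X$.*

The second ingredient is a game on a matrix $Z\in\{0,1\}^{k\times N}$ with independent Bernoulli$(\eta)$ entries. Alice sees $Z$ and sends $M$ bits. Bob receives these bits, an independent uniform set $L$ of $\ell$ rows, and all entries in those rows. He may adaptively read $Q'$ columns, and then names a column. The players may share randomness independent of $(Z,L)$.

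Call a column *good for $L$* if its fraction of ones is at least $\tau$ outside $L$ and at most $\tau/8$ inside $L$.

**Lemma 3 (Memory Bound for the Game).** *Fix $\tau,\nu\in(0,1)$ and let $\eta\le\tau/8$. There are $c',C'>0$, depending only on $\tau$ and $\nu$, such that the following holds. Let $k$ be even, $C'\le\ell\le k/4$ and $Q'\le e^{c'k}$. If Bob names a good column with probability at least $\nu$, then $M\ge e^{c'\ell}$.*

### 5.3 Main Results

**Theorem 3 (Memory Lower Bound).** *There are absolute constants $c,C,\gamma_0>0$ such that, whenever $d_{\min}\ge C$, some pair of domains has the following property. Let $0<\gamma\le\gamma_0$, $\epsilon\le1$, $\delta\le0.01$, $Q\le e^{cd_{\min}}$ and $C\gamma n/d_{\min}\le m\le n$. Every $(M,Q)$-scheme that is $(\epsilon,\delta)$-certified and has risk at most $\gamma$ for $m$ deletions satisfies*
$$M\ \ge\ \exp\Big(c\,d_{\min}\min\Big\{1,\frac{m}{\gamma n}\Big\}\Big).$$
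*This remains true if the risk bound is required only for requests whose positions are fixed before the data are drawn.*

**Theorem 4 (Deletion Capacity).** *Let $0<\gamma\le\gamma_0$, $\epsilon\in[0,1]$, $\delta\in[0,0.01]$ and $0\le Q\le e^{cd_{\min}}$.*

*(a) There is a constant $C_\gamma$ such that, for $n\ge C_\gamma d_{\min}$ and $M\ge C_\gamma(d_{\max}\log n)^2$,*
$$m^\star=\Theta_\gamma\Big(n\cdot\min\Big\{1,\frac{\log M}{d_{\min}}\Big\}\Big).$$

*(b) Suppose $d_1=d_2=d$, $n\ge Cd\gamma^{-2}\log(1/\gamma)$, $\delta\ge1/n$ and $Cd^2\log^4n\le M\le e^{cd}$. Then*
$$\frac{c\,\gamma n\log M}{d\log(1/\gamma)}\ \le\ m^\star\ \le\ \frac{C\,\gamma n\log M}{d}.$$

The formula in (a) involves none of $\epsilon$, $\delta$ and $Q$. In this range, approximate certification and access to the retained data improve the capacity by at most a constant factor.

## 6 Conclusion

Without convexity, deletion capacity is governed by the dimension of the smaller player and grows only logarithmically with memory. The agreement between minimax and STL capacities found by Liu et al. for convex-concave losses thus fails for general smooth losses.

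Our results are information-theoretic. We make no claim that the learners run in polynomial time, and the hard losses have long descriptions. The constant $\gamma_0$ is not optimized. The optimal dependence on $\gamma$ when $d_1$ and $d_2$ are far apart remains open.

## Appendix A. Additional Definitions and Supporting Facts

For a vector field $G$ on a compact convex set $\mathcal U$, define
$$\mathrm{gap}_G(u)=\max_{u'\in\mathcal U}\langle G(u),u-u'\rangle.$$
On a product set this is a sum of nonnegative *block gaps*, one for each factor. The quantity $\triangle_F$ is the gap of the field $(\nabla_wF,-\nabla_vF)$. Since $\mathcal X$ has diameter less than $3$, all $F,F'\in\mathcal F$ satisfy
$$\triangle_F\le3,\qquad|\triangle_F(\theta)-\triangle_{F'}(\theta)|\le3\|\nabla F(\theta)-\nabla F'(\theta)\|,\qquad|\triangle_F(\theta)-\triangle_F(\theta')|\le4\|\theta-\theta'\|. \tag{2}$$

**Fact 1 (Hoeffding, 1963).** The mean of $b$ draws from a population in $[0,1]$, with or without replacement, exceeds the population mean by $x$ or more with probability at most $e^{-2bx^2}$. The same holds for the lower tail.

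**Fact 2.** The mean of $b$ i.i.d. vectors in the unit ball is farther than $b^{-1/2}+x$ from its expectation with probability at most $e^{-bx^2/2}$.

Indeed, the expected distance is at most $b^{-1/2}$, and the inequality of McDiarmid (1989) applies with differences $2/b$.

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 1

*Existence.* Given $\mathbf v=(v_0,\dots,v_{H-1})\in\mathcal V^H$, the first recursion in (1) defines points $\theta_t(\mathbf v)$ that depend continuously on $\mathbf v$. The right-hand sides of the second recursion then define a continuous map from $\mathcal V^H$ to itself. By Brouwer's theorem, its fixed points form a nonempty compact set.

*Gradient error.* Suppose $\max_t\|v_t-v_t'\|\le r$. Then $\|w_{t+1}-w'_{t+1}\|\le2\|w_t-w'_t\|+r$, and so $\|\theta_t(\mathbf v)-\theta_t(\mathbf v')\|\le2^Hr$. Take $r=\rho2^{-H}$. In this metric $\mathcal V^H$ has an $r$-net of size at most $(3/r)^{d_2H}\le e^{2d_2H^2}$.

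For fixed $\mathbf v$, the point $\theta_t(\mathbf v)$ is independent of batch $t$, which has size $b=12d_2H^3$. Apply Fact 2 with $x=\rho$ for every $t$ and every net point. Except with probability
$$He^{2d_2H^2-b\rho^2/2}\le e^{-3d_2H^2}=e^{-k/(4H^2)},$$
all these gradient errors are at most $2\rho$. On that event, smoothness gives
$$\|\nabla F_t(\theta_t(\mathbf v))-\nabla F(\theta_t(\mathbf v))\|\le4\rho\qquad\text{for all }\mathbf v\text{ and all }t<H. \tag{3}$$

*A short step.* Consider a solution of (1), and let $D_t=\|\theta_{t+1}-\theta_t\|$. For all $w'\in\mathcal W$ and $v'\in\mathcal V$, the projection inequalities read
$$\begin{aligned}
\langle\nabla_wF_t(\theta_t),w_{t+1}-w'\rangle&\le\langle w_t-w_{t+1},w_{t+1}-w'\rangle,\\
\langle\nabla_vF_t(\theta_t),v'-v_t\rangle&\le\langle v_t-v_{t+1},v'-v_t\rangle .
\end{aligned}\tag{4}$$
Taking $w'=w_t$ and $v'=v_{t+1}$ gives $\langle\nabla F_t(\theta_t),\theta_{t+1}-\theta_t\rangle\le-D_t^2$. By smoothness and (3),
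$$F(\theta_{t+1})-F(\theta_t)\le-D_t^2+4\rho D_t+\tfrac12D_t^2\le-\tfrac14D_t^2+16\rho^2 .$$
Summing over $t$ yields $\min_tD_t^2\le4(2/H+16\rho^2)\le(9\rho)^2$.

Maximizing over $w'$ and $v'$ in (4) shows that $\triangle_{F_t}(\theta_t)\le3D_t+2D_t$. By (2) and (3), the selected iterate has $\triangle_F\le45\rho+12\rho$. Rounding to $\mathcal N$ adds at most $4\rho$. ∎

### B.2 Proof of Theorem 1

*Certification.* Since $k\le n/2$ and $m\le n/4$, a random tuple avoids $U$ with probability
$$s\ge\Big(1-\frac{m}{n-k}\Big)^k\ge e^{-4km/n}.$$
Hence $1-(1-s)^J\ge1-\rho$, and Algorithm 2 is well defined. Given that some tuple avoids $U$, the first such tuple is uniform among the tuples of retained positions.

The output therefore has the following law. With probability $1-\rho$ it is the base learner's output on a uniform tuple of $S\setminus U$, and otherwise it is $\theta_\circ$. The run on $S\setminus U$ with the empty request has $s=1$ and the same law.

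*Risk.* Call a tuple *bad* if its model has $\triangle_F>61\rho$. For every $S$ and $U$, the fraction of bad tuples in $S\setminus U$ is at most $e^{4km/n}$ times the fraction in $S$. By Lemma 1, its expectation is at most
$$e^{4km/n-k/(4H^2)}\le e^{-k/(8H^2)}\le\rho,$$
even when $U$ depends on $S$. The risk is at most $61\rho+3\rho+3\rho=\gamma$.

*Memory.* Each of the $J$ entries takes $O(k\log n+d_{\max}\log(1/\rho))$ bits, and $k=O(d_{\min}\gamma^{-8})$. ∎

### B.3 Proof of Theorem 2

Let $\rho$ be a small constant multiple of $\gamma$. Put $\Lambda=(d_1+d_2)\log(4/\rho)\ge\log|\mathcal N|$ and $\beta=\Lambda/\rho$. For $C$ large, the hypotheses give $n\ge\Lambda/\rho^2$ and $m\le\rho n$.

Round each coordinate of $(\nabla_wf,-\nabla_vf)$ toward zero to a multiple of $\rho/\sqrt{d_1+d_2}$. The resulting field $g_f$ has norm at most $1$ and error at most $\rho$. For any dataset $S$ and $\theta\in\mathcal N$, define
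$$g_S=\sum_{f\in S}g_f,\qquad \mathrm{sc}_S(\theta)=\frac1n\,\mathrm{gap}_{g_S}(\theta),\qquad\mu_S(\theta)\propto e^{-\beta\,\mathrm{sc}_S(\theta)}.$$
Here $n$ is the fixed design parameter, also for shorter datasets. Thus $|\mathrm{sc}_S-\mathrm{sc}_{S\setminus U}|\le3|U|/n$.

*The scheme.* The learner draws $J=\lceil e^{6\beta m/n}\log(1/(\rho\delta))\rceil$ independent points $\theta_j\sim\mu_S$. It stores the pairs $(\theta_j,g_S(\theta_j))$, each of which takes $O(d_{\max}\log n)$ bits.

The unlearner computes $g_{S\setminus U}(\theta_j)$ by subtraction. It accepts each $\theta_j$ independently with probability
$$\exp\Big(-\beta\big[\mathrm{sc}_{S\setminus U}(\theta_j)-\mathrm{sc}_S(\theta_j)+3|U|/n\big]\Big)\in[e^{-6\beta m/n},1].$$
It outputs the first accepted point, or $\theta_\circ$ if there is none.

*Certification.* An accepted point has law $\mu_{S\setminus U}$, which is also the law of $\theta^r$. No point is accepted with probability at most $\rho\delta$. The two output laws are therefore within total variation distance $\delta$.

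*Risk.* Let $F_S$ be the mean loss on $S$, and let $\chi=\max_{\theta\in\mathcal N}\|\nabla F_S(\theta)-\nabla F(\theta)\|$. Fact 2 and a union bound give $\mathbb E\chi=O(\sqrt{\Lambda/n})=O(\rho)$.

For every admissible $U$ we have $|\mathrm{sc}_{S\setminus U}-\triangle_F|\le3(\chi+2\rho)$ on $\mathcal N$. Since $\triangle_F$ has a zero, $\min_{\mathcal N}\triangle_F\le4\rho$. The entropy of $\mu_{S\setminus U}$ is at most $\Lambda$, so its mean score exceeds the minimum score by at most $\Lambda/\beta=\rho$. Hence the risk is $O(\rho)\le\gamma$. ∎

## Appendix C. Proofs for Section 5

### C.1 A Vector Field That Follows a Path

We first construct a field that is a gradient in all but two coordinates.

Fix a smooth nondecreasing function $\phi$ that vanishes on $(-\infty,0]$ and satisfies $\phi(r)+\phi(1-r)=1$. Fix a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/64]$ and to $0$ on $[1/16,\infty)$. Put $\bar\omega(r)=-\int_r^\infty\omega$.

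Let $e_0=0,e_1,\dots,e_N$ be a maximal $1$-separated subset of the ball of radius $2$ in $\mathbb R^p$. Comparing volumes gives $N+1\ge2^p$. Write $\bar e_i=(e_i,e_i)$. The field lives on
$$\mathcal U=\{u=(x,t,h):\ x\in\mathbb R^{2p},\ \|x\|\le4,\ \ t,h\in[-5,5]\}.$$

For a link $(i,j)$, define the moving center
$$\xi_{ij}(h)=\big(e_j+\phi(h)(e_i-e_j),\ \ e_j+\phi(h+1)(e_i-e_j)\big).$$
It equals $\bar e_i$ for $h\ge1$ and $\bar e_j$ for $h\le-1$. Its second half is $e_i$ for $h\ge0$, and its first half is $e_j$ for $h\le0$. At every $h$, the centers of distinct links of a link set are therefore at distance at least $1$.

Let $\zeta=\phi(2t)\phi(2-|h|)$. A link set $E$ defines the following *strands*, each with a weight $\lambda$ and an offset $\mathbf n\in\mathbb R^{2p+1}$.

| Strand | Weight $\lambda$ | Offset $\mathbf n$ |
|---|---|---|
| start | $\phi(2t)\phi(h-1)$ | $(x,\ t^2-1)$ |
| vertex $j\in\{1,\dots,N\}$ | $1-\zeta$ | $(x-\bar e_j,\ t^2-1+2\phi(\lvert h\rvert-2))$ |
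| link $(i,j)\in E$ | $\zeta$ | $(x-\xi_{ij}(h),\ t^2-1)$ |

The strands form a curve that enters through the face $h=5$ and makes one loop in the $(t,h)$-plane per link. Summing over strands, define $G=G_E$ by
$$\beta=\sum\lambda\,\omega(\|\mathbf n\|^2),\qquad (G_x,G_t)=\sum\lambda\,\omega(\|\mathbf n\|^2)\,\mathbf n+\phi(h-3)\,(x,t-1),\qquad G_h=2\beta-1 .$$
Then $G_x=\nabla_xV$, where
$$V=\tfrac12\sum\lambda\,\bar\omega(\|\mathbf n\|^2)+\tfrac12\phi(h-3)\|x\|^2 .$$

By separation of the centers, at most two strands contribute near any point. So $G$ and $V$ are smooth, and their derivatives of each fixed order are bounded on $\mathcal U$ by constants independent of $p$ and $E$.

**Lemma 4.** *Let $E=E_\pi$ and $c_0=1/2304$. If $\|x-\bar e_{\pi(N)}\|\ge1/4$, then $\mathrm{gap}_G(u)\ge c_0$.*

*Proof.* Call a strand *active* at $u$ if $\lambda>0$ and $\|\mathbf n\|<1/4$. We claim that if some strand is active, then all active strands have the same offset and their weights sum to $1$.

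If $|h|\ge2$, then $\zeta=0$. A single vertex strand or the start strand is active, and its weight is $1$. If $|h|<2$, every offset ends in $t^2-1$, so $|t|>1/2$. There are four cases.

- If $t<-1/2$, a single vertex strand is active, with weight $1$.
- If $t>1/2$ and $|h|\le1$, a single link is active, with weight $1$.
- If $t>1/2$ and $1<h<2$, the start has weight $1-\zeta$ and acts as vertex $0$. The only candidates are one vertex $i$ and the link leaving it. That link exists because $i\ne\pi(N)$.
- If $t>1/2$ and $-2<h<-1$, the only candidates are one vertex $j\ge1$ and the link entering it.

In the last two cases the two candidates have equal offsets and weights $1-\zeta$ and $\zeta$. This proves the claim.

Consequently, either $\beta=0$ and the sum in $(G_x,G_t)$ vanishes, or $\beta=\omega(\|\mathbf n\|^2)$ and that sum equals $\beta\mathbf n$. No strand is active when $h\le-3$, and only the start can be active when $h\ge3$. We now bound the gap.

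1. *$\beta\ge3/4$.* Then $h>-3$ and $G_h\ge1/2$, so the $h$-block has gap at least $1$.

2. *$\beta\le1/4$ and $h\le4$.* Then $G_h\le-1/2$, so the $h$-block has gap at least $1/2$.

3. *$1/4<\beta<3/4$ and $h\le3$.* Then $\|\mathbf n\|>1/8$, so $\|(G_x,G_t)\|\ge1/32$. Also $\|x\|\le2\sqrt2+1/4$ and $|t|<2$. Every move of length $1/2$ in $(x,t)$ is feasible, and the gap is at least $1/64$.

4. *All remaining points.* Here $h>3$, $\beta<3/4$ and $\beta+\phi(h-3)\ge1/4$. Test against $u'=(0,1,h)$. Since $\beta>0$ forces $t>0$,
$$\mathrm{gap}_G(u)\ge\beta\big(\|x\|^2+(t+1)(t-1)^2\big)+\phi(h-3)\|(x,t-1)\|^2\ge\tfrac14\|(x,t-1)\|^2 .$$
If $\|(x,t-1)\|<1/24$, the start would have weight $1$ and an offset of norm below $1/8$, giving $\beta=1$. So the gap is at least $1/(4\cdot24^2)=c_0$. ∎

### C.2 From the Field to a Minimax Loss

Let $C_0\ge17$ be an absolute constant bounding $\|G\|$, the norm of the Jacobian $\nabla G$, $\|\nabla V\|$ and the diameter of $\mathcal U$. Write $(s_1,s_2)=(t,h)$ and $(g_1,g_2)=(G_t,G_h)$. Set
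$$\kappa_0=\frac{c_0}{10C_0},\qquad\psi_r(u)=\phi\Big(\frac12+\frac{g_r(u)}{2\kappa_0}\Big),\qquad B=3C_0^2+C_0+2 .$$
Fix an integer $\Gamma$ with $\Gamma\,(c_0/(6C_0))^2\ge B+C_0+2$. Let $K\ge\Gamma$ be a sufficiently large absolute integer, and put
$$I=\{-5K,\dots,5K\},\qquad q=2|I|+1,\qquad\gamma_1=1/(121K^3).$$

The minimizer controls $w=(u,(a_{ri}))\in\mathcal U^q$ and the maximizer controls $v=(b_{ri})\in\mathcal U^{q-1}$, where $r\in\{1,2\}$ and $i\in I$. Define
$$\Phi_E(w,v)=V(u)-B(s_1+s_2)+\sum_{r=1}^2\sum_{i\in I}\Big[\frac\Gamma K\psi_r(u)\langle G(a_{ri}),a_{ri}-b_{ri}\rangle+\Big(s_r-\frac iK\Big)\|a_{ri}-b_{ri}\|^2\Big],$$
where $s_1,s_2$ are the scalar coordinates of $u$. The bracket is the gadget adapted from Bernasconi and Castiglioni (2026). Its purpose is to give $\partial_{s_r}\Phi_E$ the sign of $g_r(u)$ while barely affecting $x$.

**Lemma 5.** *If $\triangle_{\Phi_E}(w,v)\le\gamma_1$, then one of the $q$ blocks of $w$ has $\mathrm{gap}_G<c_0$.*

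*Proof.* Suppose all blocks of $w$ have $\mathrm{gap}_G\ge c_0$. Every block gap of $\Phi=\Phi_E$ is at most $\gamma_1$. Fix $r$ and write
$$\sigma=\Gamma\psi_r(u)/K,\qquad y_i=a_{ri}-b_{ri},\qquad\Delta_i=s_r-i/K,\qquad Y_r=\sum_i\|y_i\|^2 .$$
Then
$$-\nabla_{b_{ri}}\Phi=\sigma G(a_{ri})+2\Delta_iy_i,\qquad\nabla_{a_{ri}}\Phi=\sigma G(a_{ri})+2\Delta_iy_i+\sigma\nabla G(a_{ri})^{\top}y_i .$$

*Upper bound on the $y_i$.* Test the block $a_{ri}$ against the point $b_{ri}$, and the block $b_{ri}$ against the point $a_{ri}$. Together these give
$$2|\Delta_i|\,\|y_i\|^2\le2C_0^2\sigma\|y_i\|+\gamma_1 .$$
If $|\Delta_i|\ge1/K$, it follows that $\|y_i\|\le C_0^2\sigma/|\Delta_i|+1/(11K)$. The sum of $1/|\Delta_i|$ over these indices is at most $2K\log(30K)$. There are at most two other indices. Therefore
$$\sum_i\|y_i\|\le3C_0+2C_0^2\,\Gamma\,\psi_r(u)\log(30K). \tag{5}$$
In particular, $\psi_r(u)=0$ implies $Y_r\le3C_0^2$.

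*Lower bound on the $y_i$.* Suppose $\psi_r(u)=1$. At least $\Gamma$ indices satisfy $|\Delta_i|\le\sigma=\Gamma/K$. For each of them, choose $b'\in\mathcal U$ with $\langle G(a_{ri}),a_{ri}-b'\rangle\ge c_0$. Testing $b_{ri}$ against $b'$ gives
$$\gamma_1\ge\langle\sigma G(a_{ri})+2\Delta_iy_i,\ b_{ri}-b'\rangle\ge\sigma\big(c_0-3C_0\|y_i\|\big).$$
For large $K$ we have $\gamma_1/\sigma\le c_0/2$, so $\|y_i\|\ge c_0/(6C_0)$. Hence $Y_r\ge B+C_0+2$.

*The block $u$.* We have
$$\nabla_u\Phi=\nabla V(u)+(0,\,Y_1-B,\,Y_2-B)+\mathrm{err},$$
where $\mathrm{err}$ collects the terms containing $\nabla\psi_r$. By (5), $\|\mathrm{err}\|=O(\Gamma^2\log(30K)/K)$. Choose $K$ so that $\|\mathrm{err}\|\le\kappa_0$ and $\gamma_1\le\kappa_0$. We bound the three block gaps of $G$ at $u$.

- If $g_r(u)\ge\kappa_0$, then $\psi_r=1$ and $\partial_{s_r}\Phi\ge1$. This forces $s_r+5\le\gamma_1$, so the $s_r$-block gap of $G$ is at most $C_0\gamma_1$.
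- If $g_r(u)\le-\kappa_0$, then $\psi_r=0$ and $\partial_{s_r}\Phi\le-1$. This forces $5-s_r\le\gamma_1$, with the same conclusion.
- If $|g_r(u)|<\kappa_0$, the $s_r$-block gap is at most $10\kappa_0$.
- Since $G_x=\nabla_xV$, the $x$-block gap is at most $\gamma_1+8\kappa_0$.

Thus $\mathrm{gap}_G(u)\le3C_0\kappa_0<c_0$, a contradiction. ∎

### C.3 Proof of Lemma 2

The set $\mathcal U$ lies in the ball of radius $9$. Put $R=9\sqrt q$, $\mathcal W=R^{-1}\mathcal U^q$ and $\mathcal V=R^{-1}\mathcal U^{q-1}$, padded with zero coordinates to dimensions $d_1$ and $d_2$.

Let $f_E(\theta)=\Phi_E(R\theta)/C_1$. Since $q$ is absolute, an absolute constant $C_1\ge1$ makes the value and the first three derivatives of $f_E$ at most $1$ in norm on $\mathcal X$. We have $\triangle_{f_E}(\theta)=\triangle_{\Phi_E}(R\theta)/C_1$. Set $\gamma_2=\gamma_1/C_1$.

Let $\mathrm{Ver}(\theta)$ consist of the vertices $j$ with $\|x-\bar e_j\|<1/4$ for some block $(x,t,h)$ of $Rw$. Each block contributes at most one vertex. Part (a) follows from Lemmas 4 and 5.

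Let $\mathrm{Lk}_\pi(\theta)$ consist of the links $(i,j)\in E_\pi$ with $\|x-\xi_{ij}(h)\|<1/2$ for some block of $Rw$. Each block contributes at most one link. The function $\Phi_E$ evaluates $G$ and $V$ only at these blocks, and all other links contribute zero near them. This proves part (b). ∎

### C.4 Proof of Lemma 3

*Splitting the rows.* Extend $L$ to a uniformly random set $P$ of $k/2$ rows, using fresh randomness. Given $P$, the set $L$ is a uniform $\ell$-subset of $P$.

Given the whole play of the game, each of $P\setminus L$ and $P^c$ is a uniform subset of the rows outside $L$, of size at least $k/4$. By Fact 1, a good output column has a fraction at least $\tau/2$ of ones on both sets, except with probability $2e^{-\tau^2k/8}\le\nu/2$. So with probability at least $\nu/2$, the fraction of ones in Bob's column is

1. at least $\tau/2$ on $P^c$,
2. at least $\tau/4$ on $P$, and
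3. at most $\tau/8$ on $L$.

Call such a run *successful*, and call a column *rare* if it has property 1. Put $\lambda=\tau^2k/16$ and $\kappa=e^{-\tau^2\ell/32}$. By Fact 1, each column is rare with probability at most $e^{-2\lambda}$. A fixed column with property 2 has property 3 for at most a fraction $\kappa$ of the $\ell$-subsets of $P$.

*One message yields many rare columns.* Let $J=\lfloor\nu/(2\kappa)\rfloor$. Keep $Z$, $P$, the shared randomness and Alice's message. Run Bob $J$ times, with independent uniform $\ell$-sets $L_1,\dots,L_J\subset P$ and fresh private coins.

Each run succeeds with probability at least $\nu/2$. Given $Z$, $P$ and the earlier runs, $L_j$ is still uniform. The probability that run $j$ succeeds and repeats an earlier output is therefore at most $(j-1)\kappa$. The expected number of distinct rare outputs is at least
$$J\nu/2-J^2\kappa/2\ \ge\ J\nu/4. \tag{6}$$

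*A short message cannot do so.* Condition on $P$, the entries in the rows of $P$, the sets $L_j$, the shared randomness and Bob's coins. For a fixed string $\sigma\in\{0,1\}^M$, perform the $J$ runs with $\sigma$ as the message. Let $R_\sigma$ count the distinct rare columns that are read or output.

For fixed $\sigma$, this is an adaptive procedure that inspects at most $J(Q'+1)$ columns. Each newly inspected column is rare with conditional probability at most $e^{-2\lambda}$. Choose $c'$ and $C'$ so that $Q'+1\le e^\lambda$. Then
$$\mathbb E\,e^{\lambda R_\sigma}\le(1+e^{-\lambda})^{J(Q'+1)}\le e^J .$$
Summing over $\sigma$ and applying Jensen's inequality gives
$$\lambda\,\mathbb E\max_\sigma R_\sigma\le M\log2+J .$$

Alice's message is one of these strings. Averaging over the conditioning and using (6), we obtain $M\ge J(\lambda\nu/4-1)$. For $C'$ large, this is at least $J\ge e^{\tau^2\ell/64}$. ∎

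### C.5 Proof of Theorem 3

Apply Lemma 2 with the largest admissible $p$, and set
$$\tau=\frac{\gamma_2}{12q},\qquad\eta=\frac{\tau}{800q},\qquad\gamma_0=\frac{\gamma_2}{400},\qquad\alpha=\frac{\gamma}{\gamma_0},$$
$$k=2\Big\lfloor\frac{p\log2}{4\log(1/\eta)}\Big\rfloor,\qquad\ell=\Big\lfloor\min\Big\{\frac k4,\frac{mk}{100\alpha n}\Big\}\Big\rfloor .$$
Then $k=\Theta(d_{\min})$ and $(N+1)\eta^k\ge2^{p/2}$. Taking $C$ large makes $\ell$ exceed any required constant and gives $\ell=\Omega(d_{\min}\min\{1,m/(\gamma n)\})$.

**The random instance.** Draw the following independently:

- a uniform permutation $\pi$ with $\pi(0)=0$;
- a matrix $Z\in\{0,1\}^{k\times N}$ of Bernoulli$(\eta)$ entries;
- labels $o_1,\dots,o_n$, each equal to $0$ with probability $1-\alpha$ and otherwise uniform in $\{1,\dots,k\}$;
- a uniform $\ell$-subset $L$ of $\{1,\dots,k\}$.

Identify column $i$ with the $i$-th link of $E_\pi$. User $a$ holds the set $E_a$ of links $i$ with $Z_{ai}=0$. Put $f^{(a)}=f_{E_a}$ and $f^{(0)}=0$. The dataset and the request are
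$$S=(f^{(o_1)},\dots,f^{(o_n)}),\qquad U=\{j:o_j\in L\}.$$

Since $\mathbb E|U|\le m/100$, we have $\Pr[|U|>m]\le0.01$. Let $\theta^u$ and $\theta^r$ be as in Definition 3. When $|U|>m$, set both equal to a fixed point of $\mathcal X$.

**Step 1: the retrained model is accurate.** Let $\bar f$ be the mean of $f^{(a)}$ over the $k-\ell$ users outside $L$. Condition on $(\pi,Z,L,U)$ with $|U|\le m$. The retained samples are then i.i.d. from a distribution $\mathcal D$ with population loss $\alpha'\bar f$, where $\alpha'\ge\alpha/2$.

Refill the positions in $U$ with fresh samples from $\mathcal D$. This gives a dataset $S'\sim\mathcal D^n$ with $S'\setminus U=S\setminus U$. The risk bound for the fixed request $U$ and Markov's inequality give
$$\Pr\big[\triangle_{\bar f}(\bar A(U,A(S')))>\gamma_2/2\big]\le4\gamma_0/\gamma_2=0.01 .$$
Certification on $S'$ transfers this bound to $\theta^r$. Including the event $|U|>m$,
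$$\Pr[\triangle_{\bar f}(\theta^r)>\gamma_2/2]\le0.01+0.01e+0.01\le0.05. \tag{7}$$

**Step 2: it does not find the end of the path.** Let $D$ be the number of links erased by all $k$ users, so $D\sim\mathrm{Bin}(N,\eta^k)$. The union of the sets $E_a$ splits the vertices into $D+1$ directed paths, one of which starts at $0$.

Every permutation whose path contains this union assigns the same likelihood to $(E_a)_a$, namely $\prod_a(1-\eta)^{|E_a|}\eta^{N-|E_a|}$. Given $(E_a)_a$, the order of the other $D$ paths is therefore uniform. If $D\ge1$, then $\pi(N)$ is uniform among their last vertices.

The point $\theta^r$ is conditionally independent of $\pi$ given $(E_a)_a$. Hence
$$\Pr[\pi(N)\in\mathrm{Ver}(\theta^r)]\le\mathbb E\frac{2q}{D+1}\le\frac{2q}{(N+1)\eta^k}\le0.01. \tag{8}$$

**Step 3: it identifies a good column.** Outside the events in (7) and (8), Lemma 2(a) and (2) give
$$\|\nabla\bar f(\theta^r)-\nabla f_{E_\pi}(\theta^r)\|>\gamma_2/6 .$$
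A user who erases no link of $\mathrm{Lk}_\pi(\theta^r)$ has gradient $\nabla f_{E_\pi}(\theta^r)$ at that point. Any other user's gradient differs from it by at most $2$. So more than a fraction $\gamma_2/12$ of the retained users erase some link of $\mathrm{Lk}_\pi(\theta^r)$. One of these at most $q$ links is then erased by a fraction at least $\tau$ of them.

Given $\pi$ and $L$, the point $\theta^r$ is independent of the rows of $Z$ in $L$. The expected number of ones in those rows and in the columns $\mathrm{Lk}_\pi(\theta^r)$ is at most $q\eta\ell$. This number exceeds $\tau\ell/8$ with probability at most $8q\eta/\tau=0.01$.

Altogether, $\mathrm{Lk}_\pi(\theta^r)$ contains a column that is good for $L$ with probability at least $0.93$.

**Step 4: so does the unlearned model.** Given $\pi$, $Z$, $L$ and the labels, both $S$ and $U$ are fixed. So is the set of points $\theta$ for which $\mathrm{Lk}_\pi(\theta)$ contains a good column. Applying certification on $S$ and averaging gives
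$$\Pr[\mathrm{Lk}_\pi(\theta^u)\text{ contains a good column}]\ge(0.93-0.01)/e\ge1/4 .$$

**Step 5: reduction to the game.** Let $\pi$ and the labels be the shared randomness. Alice builds $S$ from $Z$ and sends $A(S)$. Bob builds the request, including the complete deleted losses, from $L$ and its rows. He then simulates $\bar A$.

By Lemma 2(b), Bob can answer each query by reading at most $q$ columns. He outputs a uniform element of $\mathrm{Lk}_\pi(\theta^u)$, or any column if this set is empty. He succeeds with probability at least $\nu=1/(4q)$ and reads at most $qQ$ columns.

For $c$ small and $C$ large, $qQ\le e^{c'k}$. Lemma 3 then gives $M\ge e^{c'\ell}$, which is the claimed bound. ∎

### C.6 Proof of Theorem 4

*(a)* If $d_{\min}$ is below the constant of Theorem 3, the upper bound follows from $m^\star\le n$. Otherwise, Theorem 3 shows that either $m^\star<C\gamma n/d_{\min}$ or
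$$\log M\ge c\,d_{\min}\min\{1,m^\star/(\gamma n)\}\ge c\,d_{\min}\,m^\star/n. \tag{9}$$
Together with $m^\star\le n$, this proves the upper bound.

For the lower bound, take the constant $C_\gamma$ of this theorem large enough that the factor preceding the exponential in Theorem 1 is at most $\sqrt M$. Theorem 1 then applies with
$$m=\lfloor c_\gamma\,n\min\{1,\log M/d_{\min}\}\rfloor$$
for a small $c_\gamma>0$. Since $n\ge C_\gamma d_{\min}$, rounding down loses at most a factor $2$.

*(b)* Choose $c$ smaller than the constant in (9). The range of $M$ forces $d$ to be large enough for Theorem 3. If (9) holds, then $M\le e^{cd}$ forces its minimum to equal $m^\star/(\gamma n)$. In either alternative, $m^\star=O(\gamma n\log M/d)$.

For the lower bound, the factor preceding the exponential in Theorem 2 is $O(d\log^2n)\le\sqrt M$. That theorem therefore applies with $m=\lfloor c''\gamma n\log M/(d\log(1/\gamma))\rfloor$ for a small absolute constant $c''$. Its condition $m\le\gamma n/C$ holds because $\log M\le cd$. The assumption on $n$ again ensures that rounding loses at most a factor $2$. ∎
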